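# Order-sharp GMRES bounds for regularized HSS preconditioning of stabilized saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case convergence rate of GMRES with the regularized Hermitian and skew-Hermitian splitting (RHSS) preconditioner in the following setting. The leading block of a stabilized saddle-point matrix is Hermitian with spectrum in $[\mu,L]$, where $\kappa=L/\mu\ge4$. The shift $\alpha$ lies in this interval, and the regularization at most doubles the matrix of the second linear subsystem. In a weighted residual norm, the number of steps per digit is then of order
$$\min\Big\{\kappa^{1/2},\ \Gamma^{1/2}\max(\alpha/\mu,\,L/\alpha)^{1/2}\Big\},$$
where $\Gamma\ge1$ bounds a discrete regularity constant of the problem. For bounded $\Gamma$ and $\alpha=\sqrt{\mu L}$ this is $\kappa^{1/4}$, without any commutativity or normality assumption. The proof rests on an exact formula for the inverse of the preconditioned matrix, whose field of values is confined by a parabola. The formula also gives an upper bound for every shift and every admissible regularization matrix, a rule for choosing both, and a bound for flexible GMRES with sufficiently accurate inner solves. For standard stable or stabilized discretizations of the no-slip Stokes problem on convex domains and quasi-uniform meshes, suitable parameters give $O(h^{-1/2})$ steps per digit.

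*Keywords:* stabilized saddle-point problem; Hermitian and skew-Hermitian splitting; preconditioning; GMRES; field of values; convergence rate.

## 1. Introduction

The subject of this paper is the iterative solution of stabilized saddle-point problems
$$Ax\equiv\begin{pmatrix}B&E\\-E^*&C\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}\equiv b. \tag{1.1}$$
Throughout, $B\in\mathbb C^{p\times p}$ and $C\in\mathbb C^{q\times q}$ are Hermitian positive semidefinite, $E\in\mathbb C^{p\times q}$, and $A$ is nonsingular. For positive definite $B$ the last condition means that $\mathrm{null}(C)\cap\mathrm{null}(E)=\{0\}$. We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the Loewner order. Such systems come from mixed finite elements, optimal control and weighted least squares; see Benzi *et al.* (2005) and Elman *et al.* (2014).

The *Hermitian and skew-Hermitian splitting* (HSS) method of Bai *et al.* (2003) was adapted to (1.1) by Benzi & Golub (2004). Bai & Benzi (2017) added a free regularization matrix $Q$ in the case $C=O$, and Bai (2018) developed this *regularized HSS* (RHSS) method for general $C$. He proved that the stationary iteration converges unconditionally when $B$ is definite, and he described the eigenvalues of the preconditioned matrix as the shift $\alpha$ tends to zero. His best numerical results, however, are obtained with GMRES and flexible GMRES, with parameters found by trial runs. The theory does not cover these results, because the eigenvalues of a nonnormal matrix do not control GMRES (Greenbaum *et al.*, 1996). It leaves open how fast RHSS-preconditioned GMRES is, which features of the problem decide its speed, and how $\alpha$ and $Q$ should be chosen.

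Several partial answers exist for related methods. Simoncini & Benzi (2004) bounded the eigenvalues of the HSS-preconditioned matrix. Optimal parameters are known for a Poisson model problem through Fourier analysis (Benzi *et al.*, 2003), and for variants whose first shift is a multiple of $B$ (Bai & Golub, 2007). Field-of-values arguments give mesh-independent GMRES bounds for block-triangular and block-diagonal preconditioners (Loghin & Wathen, 2004; Chen & Greif, 2025).

The closest work concerns the alternating direction method of multipliers, which is related to a limiting form of RHSS with $C=O$. With a tuned parameter it needs $O(\kappa^{1/2})$ steps per digit on a problem of condition number $\kappa$ (Giselsson & Boyd, 2017). Zhang & White (2018) showed that GMRES acceleration does not improve this order in the worst case, but they observed the order $\kappa^{1/4}$ in experiments. Their explanation assumes near normality and a favourable location of the nonreal eigenvalues. For an arbitrary parameter inside the spectral interval, Zhang & White (2016) obtained $O(\kappa^{2/3})$ under an assumption on the eigenvectors.

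In this paper we show that the passage from $\kappa^{1/2}$ to $\kappa^{1/4}$ is governed by a single property of the unpreconditioned problem. Let $\Gamma\ge1$ be such that the solution of (1.1) satisfies
$$\|Ez\|\le\Gamma\|f\|\qquad\text{whenever } g=0. \tag{1.2}$$
Thus $\Gamma$ limits the cancellation in $By+Ez=f$. For the Stokes problem, (1.2) is a discrete form of $H^2$-regularity. Suppose that $\mu I\preceq B\preceq LI$ with $\mu>0$, and put
$$\kappa=\frac L\mu,\qquad m_\alpha=\max\Big\{\frac\alpha\mu,\frac L\alpha\Big\},\qquad N_\alpha=\min\big\{\kappa^{1/2},\,(\Gamma m_\alpha)^{1/2}\big\}. \tag{1.3}$$
Let $\alpha\in[\mu,L]$, and let the regularization be moderate, in the sense that $\chi\le2$ in (2.3) below. We prove that GMRES then needs $O(N_\alpha)$ steps per digit in a weighted residual norm. For all $\kappa\ge4$, $\Gamma\ge1$ and $\alpha\in[\mu,L]$, this order is attained. In particular, the shift $\alpha=\sqrt{\mu L}$ gives the worst-case order $\kappa^{1/4}\Gamma^{1/2}$ over the whole relevant range $1\le\Gamma\le\kappa^{1/2}$.

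The upper bound is a special case of one that holds for every problem (1.1), every shift and every admissible $Q$. Its proof uses the field of values of the *inverse* of the preconditioned matrix. This set was used in GMRES analysis by Starke (1997), and operators with field of values in a parabola were studied by Crouzeix (2004). What we add is an exact formula for this inverse, and a polynomial estimate that converts a parabolic enclosure into a square-root acceleration. An enclosure by a sector would give a worse exponent; compare Chen *et al.* (2026).

The paper proceeds as follows. Section 2 recalls the preconditioner and derives the formula. Section 3 contains the upper and lower bounds, the choice of parameters and the inexact variant. Section 4 treats three classes of applications, and Section 5 closes with some remarks.

## 2. The RHSS preconditioner

In this section we fix the notation and compute the inverse of the preconditioned matrix.

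Let $\alpha>0$, let $Q$ be Hermitian and let $\omega$ be the real normalization parameter of Bai (2018). The preconditioner depends on $Q$ and $\omega$ only through
$$P=\alpha I+Q+\omega C.$$
We call the parameters *admissible* if $P$ is positive definite, and we always assume this. It holds when $Q\succeq O$ and $\omega\ge0$, and it is the weaker hypothesis noted in Bai (2018) after Theorem 3.1 there. The RHSS preconditioner is
$$M=\frac12\begin{pmatrix}\frac1\alpha(\alpha I+B)&O\\O&I\end{pmatrix}\begin{pmatrix}\alpha I&E\\-E^*&P+C\end{pmatrix}. \tag{2.1}$$
For $C=Q=O$ it is the HSS preconditioner. Applying $M^{-1}$ takes one solve with each of the matrices
$$\alpha I+B\quad\text{and}\quad P+S_\alpha,\qquad\text{where } S_\alpha=C+\frac1\alpha E^*E. \tag{2.2}$$
The matrix $S_\alpha$ is positive definite because $A$ is nonsingular. We measure the amount of regularization by
$$\chi=\lambda_{\max}\big(S_\alpha^{-1}(P+S_\alpha)\big)>1. \tag{2.3}$$
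Choice (a) in Bai (2018, Remark 3.3) is
$$Q=(\alpha\gamma-\omega)C+\gamma E^*E-\alpha I,\qquad\gamma>0. \tag{2.4}$$
It gives $P=\alpha\gamma S_\alpha$ and $\chi=1+\alpha\gamma$.

Define
$$W=\begin{pmatrix}\alpha^{1/2}(\alpha I+B)^{-1}&O\\O&P^{-1/2}\end{pmatrix},\qquad \|r\|_W=\|Wr\|,\qquad Z=\frac12\,WAM^{-1}W^{-1}. \tag{2.5}$$
By *RHSS-GMRES* we mean unrestarted GMRES in exact arithmetic, right-preconditioned by $M$, which minimizes $\|r_k\|_W$ for the residual $r_k=b-Ax_k$. For the choice (2.4), this norm can be evaluated by solves with the two matrices in (2.2).

We have $A^*=JAJ$ for $J=\mathrm{diag}(I,-I)$, and $A^{-1}$ inherits this symmetry. Hence
$$A^{-1}=\begin{pmatrix}T&-V^*\\V&U\end{pmatrix}$$
with $T$ and $U$ Hermitian. The Hermitian part of $A^{-1}$ equals $A^{-*}\mathrm{diag}(B,C)A^{-1}$, so that
$$T=TBT+V^*CV\succeq O,\qquad U=VBV^*+UCU\succeq O. \tag{2.6}$$
The first block row of $AA^{-1}=I$ gives the first two of the identities
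$$BT+EV=I,\qquad BV^*=EU,\qquad B-BTB=EUE^*, \tag{2.7}$$
and the third follows from $B-BTB=EVB$.

**THEOREM 2.1** For the stabilized saddle-point problem (1.1) and any admissible parameters,
$$Z^{-1}=I+\begin{pmatrix}\alpha T&O\\O&O\end{pmatrix}+GUG^*+\big(GY-Y^*G^*\big), \tag{2.8}$$
where
$$G=\begin{pmatrix}\alpha^{-1/2}E\\P^{1/2}\end{pmatrix},\qquad Y=\begin{pmatrix}\alpha^{1/2}V&O\end{pmatrix}.$$

*Proof.* The last factor in (2.1) equals $A+\mathrm{diag}(\alpha I-B,P)$. Therefore
$$Z^{-1}=2WMA^{-1}W^{-1}=\mathrm{diag}\big(\alpha^{-1/2}I,P^{-1/2}\big)\Big[I+\mathrm{diag}(\alpha I-B,P)A^{-1}\Big]W^{-1}.$$
By (2.7), the four blocks of this matrix are
$$\begin{aligned}
(Z^{-1})_{11}&=\alpha^{-1}\big[I+(\alpha I-B)T\big](\alpha I+B)=I+\alpha T+\alpha^{-1}EUE^*+EV-V^*E^*,\\
(Z^{-1})_{12}&=-\alpha^{-1/2}(\alpha I-B)V^*P^{1/2}=\big(\alpha^{-1/2}EU-\alpha^{1/2}V^*\big)P^{1/2},\\
(Z^{-1})_{21}&=\alpha^{-1/2}P^{1/2}V(\alpha I+B)=P^{1/2}\big(\alpha^{-1/2}UE^*+\alpha^{1/2}V\big),\\
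(Z^{-1})_{22}&=I+P^{1/2}UP^{1/2}.
\end{aligned}$$
These are the blocks of (2.8). □

The last term of (2.8) is skew-Hermitian, and the other terms are positive semidefinite. The leading block of the skew-Hermitian term is the commutator $EV-V^*E^*=TB-BT$, which depends on neither $\alpha$ nor $Q$.

Let $\mathcal F=\{x^*Z^{-1}x:\|x\|=1\}$ be the field of values of $Z^{-1}$. By Theorem 2.1 it consists of the numbers
$$w=1+\alpha y^*Ty+u^*Uu+2\mathrm i\,\alpha^{1/2}\,\mathrm{Im}(u^*Vy),\qquad u=\alpha^{-1/2}E^*y+P^{1/2}z, \tag{2.9}$$
with $\|y\|^2+\|z\|^2=1$. In particular $\mathrm{Re}\,w\ge1$ on $\mathcal F$. Put
$$\Lambda=\max_{w\in\mathcal F}|w|,\qquad \nu=\max\Big\{1,\ \max_{w\in\mathcal F}\big(|w|-\mathrm{Re}\,w\big)\Big\}. \tag{2.10}$$
Then $1\le\nu\le\Lambda$, and $\mathcal F$ lies in the parabolic region $(\mathrm{Im}\,w)^2\le2\nu\,\mathrm{Re}\,w+\nu^2$.

## 3. Convergence and optimality properties

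In this section we show that $O(\sqrt{\Lambda\nu})$ steps per digit suffice, estimate $\Lambda$ and $\nu$ from the data, and prove a matching lower bound.

For a square matrix $X$, let $e_k(X)$ be the minimum of $\|\varphi(X)\|$ over the polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$. We use the theorem of Crouzeix & Palencia (2017): if a rational function $\psi$ has no pole in the field of values of $X$, then $\|\psi(X)\|$ is at most $1+\sqrt2$ times the maximum of $|\psi|$ on that set.

**LEMMA 3.1** Let $Z$ be any nonsingular matrix for which the field of values $\mathcal F$ of $Z^{-1}$ lies in the half-plane $\mathrm{Re}\,w\ge1$. Define $\Lambda$ and $\nu$ by (2.10). Then
$$e_k(Z)\le17\exp\Big(-\frac{k}{23\sqrt{\Lambda\nu}}\Big),\qquad k=0,1,2,\ldots.$$

*Proof.* Put
$$\varepsilon=\frac1{20\Lambda},\qquad \sigma=\frac{5\nu}2,\qquad m=\Big\lfloor\frac k{8\nu}\Big\rfloor,$$
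and define
$$R(\zeta)=\frac12\big[(1-\tau)^{-m}+(1+\tau)^{-m}\big],\qquad\tau^2=\sigma(\varepsilon-\zeta).$$
This expression is even in $\tau$, so $R$ is a rational function of $\zeta$. We establish three properties of $R$ and then replace it by a polynomial.

First, we claim that
$$|R(1/w)|\le1\qquad\text{for } w\in\mathcal F. \tag{3.1}$$
Let $\delta=|w|-\mathrm{Re}\,w\le\nu$, $c=1-\varepsilon|w|\ge19/20$ and $w'=w/(1-\varepsilon w)$. Since $|1-\varepsilon w|^2=c^2+2\varepsilon\delta$, we have $c\le|1-\varepsilon w|\le c+\varepsilon\delta/c$. Hence
$$|w'|-\mathrm{Re}\,w'=\frac{|w|\,|1-\varepsilon w|-\mathrm{Re}\,w+\varepsilon|w|^2}{|1-\varepsilon w|^2}\le\frac{\delta+\varepsilon|w|\delta/c}{c^2}=\frac\delta{c^3}\le\frac{5\nu}4 .$$
At $\zeta=1/w$ we have $\tau^{-2}=-w'/\sigma$, and so
$$\big(\mathrm{Re}\,\tau^{-1}\big)^2=\frac{|w'|-\mathrm{Re}\,w'}{2\sigma}\le\frac14 .$$
Thus $2|\mathrm{Re}\,\tau|\le|\tau|^2$, which means that $|1\pm\tau|\ge1$. This proves (3.1).

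Second, at $\zeta=0$ we may take $\tau=\tau_0=\sqrt{\nu/(8\Lambda)}\le8^{-1/2}$. Therefore
$$R(0)\ge\tfrac12(1-\tau_0)^{-m}\ge\tfrac12e^{m\tau_0}. \tag{3.2}$$

Third, let $\rho=1+1/(10\nu)$. On the disc $|1-2\zeta|\le\rho$ we have $\mathrm{Re}\,\zeta\ge-1/(20\nu)$, and hence $\mathrm{Re}(\tau^2)\le\frac18+\frac18=\frac14$. Writing $t=\mathrm{Re}\,\tau$, we obtain
$$|1\pm\tau|^2\ge(1\pm t)^2+t^2-\tfrac14\ge\tfrac14 .$$
So $F(\xi)=R((1-\xi)/2)=\sum_jc_j\xi^j$ is analytic on a neighbourhood of the disc $|\xi|\le\rho$, and $|F|\le2^m$ on that disc.

We now use a classical approximation of bounded analytic functions (Babenko, 1958). Let
$$F_k(\xi)=\sum_{j<k}\big(1-\rho^{-2(k-j)}\big)c_j\xi^j .$$
Termwise integration shows that, for $|\xi|\le1$,
$$F(\xi)-F_k(\xi)=\frac{\rho^{-k}}{2\pi}\int_0^{2\pi}F(\rho\xi e^{\mathrm i\theta})\,e^{-\mathrm ik\theta}\sum_{l\in\mathbb Z}\rho^{-|l|}e^{-\mathrm il\theta}\,\mathrm d\theta .$$
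The sum is a Poisson kernel, which is positive and has mean one. Since $\ln\rho\ge1/(11\nu)$ and $8/11>\ln2$, it follows that
$$|F(\xi)-F_k(\xi)|\le2^m\rho^{-k}\le1\qquad\text{for }|\xi|\le1 .$$

Put $\varphi(\zeta)=F_k(1-2\zeta)$. The inequality $\mathrm{Re}\,w\ge1$ is equivalent to $|1-2/w|\le1$. Hence $|\varphi(1/w)|\le2$ on $\mathcal F$ by (3.1), while $|\varphi(0)|\ge R(0)-1$. The Crouzeix–Palencia theorem, applied to $Z^{-1}$ and $\psi(w)=\varphi(1/w)$, gives
$$e_k(Z)\,\big(R(0)-1\big)\le\|\varphi(Z)\|\le2+2\sqrt2 .$$
Adding the inequality $e_k(Z)\le1$ and using (3.2), we find that
$$e_k(Z)\le(6+4\sqrt2)\,e^{-m\tau_0}\le(6+4\sqrt2)\,e^{1/\sqrt8}\exp\Big(-\frac k{8\sqrt8\,\sqrt{\Lambda\nu}}\Big).$$
The constant in front is less than $17$, and $8\sqrt8<23$. □

To estimate $\Lambda$ and $\nu$, choose numbers $a_-,a_+>0$ and $\Gamma\ge1$ with
$$T\preceq a_-^{-1}I,\qquad EUE^*\preceq a_+I,\qquad\|EV\|\le\Gamma. \tag{3.3}$$
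None of these conditions involves the parameters of the method, and each has a familiar meaning.

- The first is a coercivity condition. It reads $B+EC^{-1}E^*\succeq a_-I$ when $C$ is definite. When $C=O$, it bounds $B$ from below on $\mathrm{null}(E^*)$.
- The second is an inf-sup condition. It reads $E^*E\preceq a_+(C+E^*B^{-1}E)$ when $B$ is definite.
- The third is the regularity condition (1.2).

**THEOREM 3.2** For the stabilized saddle-point problem (1.1), any admissible parameters and any initial guess, the RHSS-GMRES residuals satisfy
$$\|r_k\|_W\le17\exp\Big(-\frac k{23\sqrt{\Lambda\nu}}\Big)\|r_0\|_W. \tag{3.4}$$
Moreover, the following estimates hold.

(i) Under (3.3),
$$\nu\le2\sqrt\chi\,\Gamma+2\chi-1,\qquad\Lambda\le1+\frac\alpha{a_-}+\chi\Big(1+\frac{a_+}\alpha\Big)+\nu. \tag{3.5}$$
In particular, if $\chi\le2$ and $\alpha=\sqrt{a_-a_+}$, then
$$\sqrt{\Lambda\nu}\le8\Big[\Big(\frac{a_+}{a_-}\Big)^{1/4}\Gamma^{1/2}+\Gamma\Big]. \tag{3.6}$$

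(ii) If $\mu I\preceq B\preceq LI$ with $\mu>0$, then (3.3) holds with $a_-=\mu$, $a_+=L$ and $\Gamma=\sqrt\kappa$. For every $\alpha\in[\mu,L]$ we also have
$$\Lambda\nu\le28\,\chi\kappa. \tag{3.7}$$

*Proof.* Since $W\varphi(AM^{-1})r_0=\varphi(2Z)Wr_0$ for every polynomial $\varphi$, the bound (3.4) follows from Lemma 3.1.

For (i), let $w$ be as in (2.9) and put $t=\alpha y^*Ty$. By (2.6) we have $UCU\preceq U$, so that $\|U^{1/2}CU^{1/2}\|\le1$. Since $G^*G\preceq P+S_\alpha\preceq\chi S_\alpha$,
$$u^*Uu\le\|U^{1/2}G^*GU^{1/2}\|\le\chi\big(1+a_+/\alpha\big).$$
Together with $t\le\alpha/a_-$ and $|w|\le\mathrm{Re}\,w+\nu$, this gives the bound for $\Lambda$.

Next,
$$\alpha^{1/2}u^*Vy=y^*EVy+\alpha^{1/2}z^*P^{1/2}Vy .$$
We apply the Cauchy–Schwarz inequality, then $P\preceq(\chi-1)S_\alpha$, and finally $V^*CV\preceq T$ from (2.6). This yields
$$\tfrac14(\mathrm{Im}\,w)^2\le\|EVy\|^2+\alpha\,y^*V^*PVy\le\chi\|EVy\|^2+(\chi-1)t. \tag{3.8}$$
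Hence $|\mathrm{Im}\,w|\le2\sqrt\chi\,\Gamma+2\sqrt{(\chi-1)\mathrm{Re}\,w}$. By the triangle inequality,
$$|w|\le2\sqrt\chi\,\Gamma+\sqrt{(\mathrm{Re}\,w)^2+4(\chi-1)\mathrm{Re}\,w}\le2\sqrt\chi\,\Gamma+\mathrm{Re}\,w+2(\chi-1).$$
This proves the bound for $\nu$. If $\chi\le2$, then (3.5) implies that
$$\nu\le6\Gamma,\qquad\Lambda\le3+\frac\alpha{a_-}+\frac{2a_+}\alpha+6\Gamma. \tag{3.9}$$
For $\alpha=\sqrt{a_-a_+}$ we get $\Lambda\nu\le18\Gamma\sqrt{a_+/a_-}+54\Gamma^2$, and (3.6) follows.

For (ii), the last identity in (2.7) shows that $T\preceq B^{-1}$ and $EUE^*\preceq B$. Consequently
$$\|EU^{1/2}\|\le L^{1/2},\qquad\|U^{1/2}E^*B^{-1}\|\le\mu^{-1/2}.$$
As $V=UE^*B^{-1}$, we obtain $\|EV\|\le\sqrt\kappa$, which completes the first assertion. We also obtain $|u^*Vy|^2\le u^*Uu/\mu$, so that
$$(\mathrm{Im}\,w)^2\le\frac{4\alpha}\mu\,\mathrm{Re}\,w. \tag{3.10}$$
On the other hand, $TBT\preceq T$ gives $\|BTy\|^2\le Lt/\alpha$. Since $EV=I-BT$,
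$$\|EVy\|^2\le\big(1+\sqrt{Lt/\alpha}\big)^2\le(1+L/\alpha)(1+t).$$
Substitution in (3.8) yields
$$(\mathrm{Im}\,w)^2\le4\chi\,(2+L/\alpha)\,\mathrm{Re}\,w. \tag{3.11}$$

Now let $\alpha\in[\mu,L]$, and put $k_1=\alpha/\mu\ge1$ and $k_2=\chi L/\alpha\ge\chi$. Because $|w|-\mathrm{Re}\,w\le(\mathrm{Im}\,w)^2/(2\,\mathrm{Re}\,w)$, the inequalities (3.10) and (3.11) give $\nu\le\min\{2k_1,6k_2\}$. Then (3.5) gives $\Lambda\le4k_1+2k_2$. Therefore
$$\Lambda\nu\le4k_1\cdot6k_2+2k_2\cdot2k_1=28\chi\kappa. \qquad\square$$

**REMARK 3.3** If GMRES minimizes the Euclidean residual norm instead, the same polynomial gives (3.4) in that norm with the additional factor $\|W\|\|W^{-1}\|$. Only the logarithm of this factor enters the iteration count.

Theorem 3.2 also covers a second subsystem whose matrix is replaced by a fixed Hermitian $\widehat S\succ S_\alpha$, such as a scaled multigrid approximation. Indeed, this is the RHSS preconditioner with $P=\widehat S-S_\alpha$. The same device is used for Douglas–Rachford splitting by Bredies & Sun (2015).

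We can now determine the worst-case rate. The blocks that place eigenvalues on a circle in the next proof are modelled on the hard instance of Zhang & White (2018).

**THEOREM 3.4** Let $\mu>0$, $\kappa=L/\mu\ge4$, $\Gamma\ge1$ and $\alpha\in[\mu,L]$, and define $N_\alpha$ by (1.3). Let $\mathcal R_k$ be the supremum of $\|r_k\|_W/\|r_0\|_W$ for RHSS-GMRES, taken over

- all problems (1.1), of any size, that satisfy $\mu I\preceq B\preceq LI$ and (1.2);
- all admissible regularizations with $\chi\le2$;
- all initial residuals $r_0\ne0$.

Then, for every $k\ge0$,
$$\frac12\exp\Big(-\frac{17k}{N_\alpha}\Big)\le\mathcal R_k\le17\exp\Big(-\frac k{196N_\alpha}\Big).$$
The lower bound holds already for $C=Q=O$, that is, for the HSS preconditioner.

*Proof.* By (3.7) we have $\Lambda\nu\le56\kappa$. If $\Gamma m_\alpha<\kappa$, then $\Gamma\le m_\alpha$, because $m_\alpha\ge\sqrt\kappa$. In that case (3.9), with $a_-=\mu$ and $a_+=L$, gives $\Lambda\nu\le72\Gamma m_\alpha$. Thus $\Lambda\nu\le72N_\alpha^2$ in all cases, and the upper bound follows from (3.4).

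For the lower bound, put
$$m=\min\Big\{\Gamma,\frac\alpha\mu,\frac L\alpha\Big\},\qquad\varrho=\frac{m-1}{m+1},\qquad d=\frac{m_\alpha-1}{m_\alpha+1}.$$
Then $mm_\alpha=N_\alpha^2$, $0\le\varrho\le d$ and $d\ge1/3$. Consider the union of a circle and a segment,
$$\mathcal K=\{\xi:|\xi|=\varrho\}\cup[\varrho,d].$$

We first bound polynomials on $\mathcal K$ from below. Let $g_0$ be the value at $1$ of the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus\mathcal K$. The Bernstein–Walsh inequality (Ransford, 1995) states that
$$|\varphi(1)|\le e^{kg_0}\max_{\mathcal K}|\varphi|\qquad\text{if }\deg\varphi\le k. \tag{3.12}$$
The map $\xi\mapsto\xi+\varrho^2/\xi$ takes this component conformally onto the complement of $[-2\varrho,\,d+\varrho^2/d]$. The formula for the Green function of an interval therefore gives
$$\sinh^2\frac{g_0}2=\frac{(1-d)(d-\varrho^2)}{(d+\varrho)^2}\le9\cdot\frac2{m_\alpha}\cdot\frac4m=\frac{72}{N_\alpha^2}.$$
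Hence $g_0\le17/N_\alpha$.

We next show that each point of $\mathcal K$ is a limit of eigenvalues of $I-2Z$ for small problems in the class. Take $p=2$, $q=1$, $C=Q=0$, a real positive definite matrix $B=(b_{ij})$, and $E=(0,\eta)^{\mathrm T}$ with $\eta\ge\alpha$. Then $P=\alpha$ and $\chi=1+\alpha^2/\eta^2\le2$. Furthermore,
$$T=\begin{pmatrix}1/b_{11}&0\\0&0\end{pmatrix},\qquad EV=\begin{pmatrix}0&0\\-b_{12}/b_{11}&1\end{pmatrix},\qquad EUE^*=\begin{pmatrix}0&0\\0&\det B/b_{11}\end{pmatrix}.$$
As $\eta\to\infty$ we have $V=O(\eta^{-1})$ and $U=O(\eta^{-2})$. By Theorem 2.1, $Z^{-1}$ tends to the direct sum of the scalar $1$ and
$$I+\frac1{b_{11}}\begin{pmatrix}\alpha&b_{12}\\-b_{12}&\alpha^{-1}\det B\end{pmatrix}. \tag{3.13}$$

For the segment, let $B=\lambda I$ with $\lambda\in[\mu,L]$. Then $\|EV\|=1$, and (3.13) has the eigenvalues $w=1+\alpha/\lambda$ and $w=1+\lambda/\alpha$. As $\lambda$ varies, the numbers $1-2/w$ cover $[0,d]$.

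For the circle, put $c=(m+m^{-1})/2$ and $s=(m-m^{-1})/2$, and let
$$B=\alpha\begin{pmatrix}c+s\cos\theta&s\sin\theta\\s\sin\theta&c-s\cos\theta\end{pmatrix},\qquad0\le\theta\le\pi .$$
Its eigenvalues $\alpha m$ and $\alpha/m$ lie in $[\mu,L]$. The inequality $\sin\theta-s\cos\theta\le\sqrt{1+s^2}=c$ gives $|b_{12}/b_{11}|\le s$, and so $\|EV\|\le c\le\Gamma$. The eigenvalues of (3.13) are
$$w=1+\frac{1\pm\mathrm is\sin\theta}{c+s\cos\theta}.$$
From $1+s^2\sin^2\theta+(c+s\cos\theta)^2=2c\,(c+s\cos\theta)$ we obtain
$$|1-2/w|^2=\frac{c-1}{c+1}=\varrho^2 .$$
The two numbers $1-2/w$ are complex conjugate. They move continuously from $-\varrho$ at $\theta=0$ to $\varrho$ at $\theta=\pi$, so they cover the circle.

Finally, fix $k$. The polynomials of degree at most $k$ that are bounded by $1$ on $\mathcal K$ are equicontinuous on bounded sets. Hence any finite set $\{\xi_j\}$ that comes sufficiently close to every point of $\mathcal K$ satisfies
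$$\max_j|\varphi(\xi_j)|\ge\tfrac12\max_{\mathcal K}|\varphi|\qquad\text{if }\deg\varphi\le k. \tag{3.14}$$
Choose such a set in which each $\xi_j$ is an eigenvalue of $I-2Z$ for one of the small problems above. Form the direct sum of these problems, with one summand for each $j$. It belongs to the class in the theorem.

Select an eigenvector for $\xi_j$ from the $j$th summand. These vectors are mutually orthogonal, so $Z$ is normal on the invariant subspace that they span. For a normal matrix, some initial residual makes the $k$th relative GMRES residual equal to the polynomial min-max value on the spectrum (Greenbaum & Gurvits, 1994; Joubert, 1994). Thus a suitable $Wr_0$ in this subspace gives
$$\frac{\|r_k\|_W}{\|r_0\|_W}=\min_{\deg\varphi\le k,\ \varphi(1)=1}\ \max_j|\varphi(\xi_j)|\ge\frac12e^{-kg_0},$$
by (3.12) and (3.14). □

Theorem 3.4 concerns a class of problems. The next result shows how to make the constants in (3.4) small for an individual problem.

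**THEOREM 3.5** For the stabilized saddle-point problem (1.1), the following statements hold.

(i) For fixed $\alpha$, both $\Lambda$ and $\nu$ are nondecreasing functions of $P$ in the Loewner order.

(ii) Suppose that $T$ and $EUE^*$ are nonzero, and put
$$\alpha_*=\big(\|EUE^*\|/\|T\|\big)^{1/2}.$$
Let $\Lambda_*$ be the limit of $\Lambda$ for $\alpha=\alpha_*$ and the regularization (2.4) as $\gamma\to0_+$. Then $\Lambda_*\le3\Lambda$ for every shift and every admissible regularization.

*Proof.* Let $P_1\preceq P_2$, and let $w_1$ be the number (2.9) for $P_1$ and a unit vector $(y,z)$. The vector $z'=P_2^{-1/2}P_1^{1/2}z$ satisfies $\|z'\|\le\|z\|$, and it produces the same $u$ with $P_2$ as $z$ does with $P_1$. Hence $w_1-1=c\,(w_2-1)$, where $c=\|y\|^2+\|z'\|^2\in(0,1]$ and $w_2$ belongs to the field of values for $P_2$. Both $|w|$ and $|w|-\mathrm{Re}\,w$ are convex, and on the half-plane $\mathrm{Re}\,w\ge1$ both attain their minimum at $w=1$. This proves (i).

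For (ii), put $c_1=(\|T\|\,\|EUE^*\|)^{1/2}$ and $c_2=\|EV-V^*E^*\|$. Taking $z=0$ in (2.9) shows that, for all admissible parameters,
$$\Lambda\ge\max\big\{1+\alpha\|T\|,\ 1+\alpha^{-1}\|EUE^*\|,\ c_2\big\}\ge\max\{1+c_1,c_2\}.$$
As $P\to O$, the matrix $Z^{-1}$ tends to $\mathrm{diag}((Z^{-1})_{11},I)$. At $\alpha=\alpha_*$ the norm of this limit is at most $1+2c_1+c_2\le3\max\{1+c_1,c_2\}$. □

Part (i) favours the smallest regularization that still makes the second subsystem easy to solve. This agrees with the GMRES experiments of Bai (2018), where the reported optimal values of $\alpha\gamma$ are all far below $1$. We stress that Theorem 3.5 compares the constants in the bound, rather than the exact iteration counts of a given problem.

We finish the section by allowing both subsystems to be solved inexactly, possibly by nonlinear inner iterations. The reduction to a perturbed matrix is a standard one; see Simoncini & Szyld (2003).

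**THEOREM 3.6** Apply flexible GMRES to (1.1) in the inner product belonging to $\|\cdot\|_W$. Suppose that, for $j\le k$, the computed approximation $\tilde v_j$ to $M^{-1}v_j$ for the $j$th Arnoldi vector $v_j$ satisfies
$$\|v_j-M\tilde v_j\|_W\le\frac{\|v_j\|_W}{5\Lambda\sqrt k}.$$
Then the method either finds the exact solution within $k$ steps, or its $k$th residual satisfies
$$\|r_k\|_W\le17\exp\Big(-\frac k{80\sqrt{\Lambda\nu}}\Big)\|r_0\|_W .$$

*Proof.* The vectors $Wv_j$ are orthonormal. Put
$$\Delta=\sum_jW(M\tilde v_j-v_j)(Wv_j)^*,$$
where the sum runs over the steps performed, at most $k$ in number. Then $\|\Delta\|\le1/(5\Lambda)$ and $WA\tilde v_j=2Z(I+\Delta)Wv_j$. Thus the weighted residuals are those of ordinary GMRES for the nonsingular matrix $\widetilde Z=\frac12Z(I+\Delta)$, and a breakdown can occur only at the solution.

We have $\|Z^{-1}\|\le2\Lambda$ and $\|(I+\Delta)^{-1}-I\|\le1/(4\Lambda)$. Therefore $\|\widetilde Z^{-1}-2Z^{-1}\|\le1$. It follows that the field of values of $\widetilde Z^{-1}$ lies in $\mathrm{Re}\,w\ge1$, and that its constants (2.10) are at most $3\Lambda$ and $4\nu$. Lemma 3.1 gives the result, since $23\sqrt{12}<80$. □

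## 4. Applications

In this section we verify the hypotheses for three classes of problems. We use the regularization (2.4) with $0<\alpha\gamma\le1$, so that $\chi\le2$. Iteration counts refer to the norm $\|\cdot\|_W$.

**EXAMPLE 4.1** (Mass matrix as leading block). In the boundary control and Cahn–Hilliard problems of Bai (2018, Examples 4.1 and 4.2), the block $B$ is a finite element mass matrix. On quasi-uniform meshes in dimension $d$, its eigenvalues are comparable to $h^d$. If $\alpha$ is also comparable to $h^d$, then some interval $[\mu,L]$ with $L/\mu=O(1)$ contains both $\alpha$ and the spectrum of $B$.

By (3.7), the number of steps per digit is bounded independently of $h$, $C$ and $E$. In particular, the bound does not depend on the control cost, the time step or the interface parameters. Since $\Lambda\le\Lambda\nu=O(1)$, Theorem 3.6 gives the same conclusion for flexible GMRES, with an inner tolerance that depends on the target accuracy but on none of these quantities.

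**EXAMPLE 4.2** (Stokes problems with no-slip boundary conditions). Let $\Omega$ be a bounded Lipschitz polygon or polyhedron, let $\sigma\ge0$, and consider
$$\sigma\mathbf u-\Delta\mathbf u+\nabla\pi=\mathbf f,\quad\nabla\cdot\mathbf u=0\quad\text{in }\Omega,\qquad\mathbf u=0\quad\text{on }\partial\Omega .$$
We use quasi-uniform meshes, conforming velocity elements of fixed degree with a nodal basis, and pressures of mean zero. The matrix $C$ represents a symmetric positive semidefinite pressure stabilization that is independent of $\sigma$ and may vanish. Then $B=\sigma M_h+K_h$, where $M_h$ and $K_h$ are the velocity mass and stiffness matrices.

Assume that for $\sigma=0$ the discrete problem is uniquely solvable and that, for some $s\in(0,1]$,
$$\|\mathbf u\|_{H^{1+s}}+h^{-s}\|\nabla(\mathbf u-\mathbf u_h)\|_{L^2}\le c\,\|\mathbf f\|_{L^2}. \tag{4.1}$$
Here and below, $c$ denotes constants independent of $h$, $\sigma$ and $\mathbf f$. On convex domains the regularity estimate holds with $s=1$ (Kellogg & Osborn, 1976; Dauge, 1989). The error estimate is then the usual first-order one for inf-sup stable or suitably stabilized elements (Elman *et al.*, 2014).

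We claim that (1.2) holds with $\Gamma=c\,h^{s-1}$. First let $\sigma=0$. Given a vector $f$, let $\mathbf f$ be the finite element function with coefficient vector $M_h^{-1}f$. By extension and mollification there is a function $\tilde{\mathbf u}\in H^2$ with
$$\|\mathbf u-\tilde{\mathbf u}\|_{H^1}+h\|\tilde{\mathbf u}\|_{H^2}\le c\,h^s\|\mathbf u\|_{H^{1+s}} .$$
For every discrete velocity $\mathbf v_h$, the inverse inequality and (4.1) give
$$|(\nabla\mathbf u_h,\nabla\mathbf v_h)|=\big|(\nabla(\mathbf u_h-\tilde{\mathbf u}),\nabla\mathbf v_h)-(\Delta\tilde{\mathbf u},\mathbf v_h)\big|\le c\,h^{s-1}\|\mathbf f\|_{L^2}\|\mathbf v_h\|_{L^2}.$$
In matrix form this reads $\|M_h^{-1/2}K_hy\|\le c\,h^{s-1}\|M_h^{-1/2}f\|$. Since $M_h$ is uniformly well conditioned,
$$\|Ez\|=\|f-K_hy\|\le c\,h^{s-1}\|f\| .$$
For $\sigma>0$, the identity $y^*By+z^*Cz=y^*f$ gives $\sigma\|M_hy\|\le c\|f\|$. The pair $(y,z)$ solves the problem with $\sigma=0$ and right-hand side $f-\sigma M_hy$, so the claim follows.

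We may take $\kappa\le c\,(\sigma+h^{-2})/(\sigma+1)$. For $\alpha=\sqrt{\mu L}$, Theorem 3.4 therefore bounds the number of steps per digit by
$$c\,\Big(\frac{\sigma+h^{-2}}{\sigma+1}\Big)^{1/4}h^{(s-1)/2}.$$
For steady flow on a convex domain this is $O(h^{-1/2})$, whereas a bound that uses only the condition number of $B$ gives $O(h^{-1})$. The argument needs neither periodic boundary conditions nor commutation of the Laplacian with the projection onto divergence-free fields.

**EXAMPLE 4.3** (Weighted regularized least squares). The image restoration problem of Bai (2018, Example 4.3) has the form $B=D^{-2}$ and $C=\beta I$, where $D=\mathrm{diag}(d_i)$ is positive definite and $\beta>0$. For a problem of this form, assume that
$$\max_i\sum_j\big|(EE^*)_{ij}\big|\,(d_i-d_j)^2\le\beta. \tag{4.2}$$
For a blurring matrix $E$, this restricts the variation of the weights across the width of the blur, but not their overall range.

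Then (1.2) holds with $\Gamma=1$, by a discrete version of the separation argument for Schrödinger operators (Everitt & Giertz, 1978). Put $K=\beta^{-1}EE^*$ and $v=By$. For $g=0$ we have $f=v+KD^2v$, and hence
$$\mathrm{Re}\,v^*f=\|v\|^2+v^*DKDv+\tfrac12v^*\big(KD^2+D^2K-2DKD\big)v .$$
The Hermitian matrix in parentheses has the entries $K_{ij}(d_i-d_j)^2$, so its norm is at most $1$ by (4.2). Thus $2\,\mathrm{Re}\,v^*f\ge\|v\|^2$, and $\|Ez\|=\|f-v\|\le\|f\|$.

With $\alpha=1/(d_{\min}d_{\max})$, the estimate (3.6) now gives $O(\sqrt{d_{\max}/d_{\min}})$ steps per digit. The particular weights used by Bai vary too quickly near the ends of the interval to satisfy (4.2), so we make no such claim for those data.

## 5. Concluding remarks

The inverse of the RHSS-preconditioned matrix has explicit Hermitian and skew-Hermitian parts. For moderate regularization, the length of its field of values is controlled mainly by a coercivity constant and an inf-sup constant, and its parabolic width by the regularity constant $\Gamma$. The number of GMRES steps per digit is at most a constant times the geometric mean of length and width. For $\chi\le2$ and shifts inside the spectral interval of $B$, this gives the worst-case order $N_\alpha$ of Theorem 3.4. At the tuned shift, that order ranges from $\kappa^{1/4}$ to $\kappa^{1/2}$ as regularity is lost.

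The results have several limits. The absolute constants are not optimized, and in the Euclidean norm the bounds carry the factor described in Remark 3.3. The lower bound uses constructed problems whose size depends on $k$. It does not show that $h^{-1/2}$ is attained for the Stokes problem, and it does not exclude faster convergence for a regularization tailored to one problem. Finally, the inner tolerance in Theorem 3.6 is only a sufficient condition, and we have not justified the looser Euclidean tolerances used in practice.
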